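# Power-of-2-Arms for Swap Regret With Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Lin and Jiao showed that a player who holds two of $K$ arms at a time can attain $O(\sqrt T)$ static regret despite a cost $\beta_1$ for loading an arm. We ask whether this power-of-2-arms extends to swap regret, under which each arm is judged separately on the time-slots where it was used. Their algorithm turns out to have linear swap regret, and the cause is the very step that gives it low static regret. Nevertheless, two arms suffice. We provide an algorithm whose swap regret plus switching cost is $\tilde O(K\sqrt{(1+\beta_1)T})$ with high probability, whereas mini-batching gives $T^{2/3}$. For $\beta_1\ge1$, we prove a lower bound that matches up to logarithmic factors, even if the player holds a constant fraction of all arms. The main new tool is a way to profit from time-correlated losses along an arbitrary, possibly non-reversible, Markov chain.

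## KEYWORDS

Bandit learning, switching costs, swap regret, non-reversible Markov chains

## 1 INTRODUCTION

Consider an edge server that answers requests with machine learning models. It stores $M$ of the $K$ available models, observes the losses of those it stores, and pays $\beta_1$ per download. When $M=1$, the optimal regret against the best fixed model is $\tilde\Theta(T^{2/3})$ [2, 7, 9]. Shi, Lin and Jiao [14] proved that buying full feedback does not change this exponent, but a second slot does. For $M=2$, their algorithm ROW has regret $\tilde O(K\sqrt{(1+\beta_1)T})$.

ROW makes only $O(\sqrt T)$ downloads, so its loss estimates can be poor when the losses are correlated in time. It compensates by moving quickly toward the better of its two arms, and the profit from this movement offsets the estimation errors. Such offsetting works because static regret is a single sum over all time-slots.

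An operator may apply a stricter test. For each model $i$, she takes the requests answered by $i$ and asks whether another model would have answered them better. The total improvement is the *swap regret* [3]. Here, a profit made with one model cannot offset a mistake made with another. *Does the power-of-2-arms survive this test?*

Existing results do not settle the question. Without switching costs, $O(K\sqrt T)$ swap regret is attainable with bandit feedback [10]. With switching costs, mini-batching [2] turns this into $\tilde O(\beta_1^{1/3}K^{2/3}T^{2/3})$. Other $\tilde O(\sqrt T)$ guarantees with switching costs are known for extra observations [5] and for strongly revealing feedback graphs [4], but they concern static regret. We know of no swap-regret bound of order below $T^{2/3}$ in the model of [14].

This paper answers the question with the following results.

First, we prove a lower bound of $\tilde\Omega(K\sqrt{\beta_1T})$ for all $M\le K/48$, provided that full feedback costs at least $K\beta_1$ (Theorem 3.1). Our adversary adds short hidden bursts of reward to the randomly pruned trees of [6, 13].

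Second, we show that ROW has linear swap regret on a three-arm trace where its weights across episodes never change (Proposition 4.1). The movement toward the better arm is therefore responsible.

Third, we provide an algorithm called Audit-and-Scout (AS), which holds two arms and attains $\tilde O(K\sqrt{(1+\beta_1)T})$ (Theorem 4.2). Up to logarithmic factors, this is the bound of [14] for $M=2$, now for swap regret and with high probability. The same method gives $\tilde O(\sqrt{(1+\beta_1)KT})$ with one arm and free full feedback (Theorem 5.1).

AS builds on several earlier ideas. It plays from the stationary distribution of a matrix of learners, as in [3]. It pays for estimation variance by reacting to observed losses, a principle used in [14] and developed for reversible chains with random dyadic time scales in [4]. Its learners use the log-barrier [8], with a bonus that adapts the increasing learning rates of [1, 11]. The new difficulty is that swap regret dictates the chain, which need not be reversible. Our new ingredient is a reaction rule that pays for the variance along every chain, without losing any factor of $K$ (Lemmas 4.3 and 4.4).

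## 2 PROBLEM FORMULATION

### 2.1 Bandit Learning With Held Arms

We use the model of [14]. There are $K\ge2$ arms and $T\ge2$ time-slots. An oblivious adversary fixes loss vectors $l(t)\in[0,1]^K$ in advance.

At time $t$, the player holds at most $M$ arms and uses one of them, $k(t)$, as the active arm. She incurs $l_{k(t)}(t)$ and observes the losses of all held arms. She may also buy the whole vector $l(t)$ for $\beta_2$. The held set is initially empty, and each arm added to it costs $\beta_1$. We write $\mathrm{Fee}$ for the total of these switching and full-feedback costs. (Holding exactly $M$ arms, as in [14], adds at most $M\beta_1$ to our upper bounds.)

### 2.2 Performance Metric

For arms $i$ and $j$, define

$$R_{ij}=\sum_{t=1}^T \mathbf 1_{\{k(t)=i\}}\big(l_i(t)-l_j(t)\big),\qquad R_i=\max_j R_{ij}\ge0,\qquad \mathrm{Swap}=\sum_{i=1}^K R_i .$$

In the edge-server example, $R_{ij}$ is the loss that would have been saved by giving model $j$ all requests answered by model $i$. The performance of an algorithm $\pi$ is

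$$S^\pi(T)=\sup_{l(1:T)}\mathbb E\,[\mathrm{Swap}+\mathrm{Fee}].$$

The maximum over $j$ is inside the expectation, so the replacements may depend on the arms actually played. The benchmark pays no fees. Replacing every arm by the same arm shows that $S^\pi(T)$ is at least the static regret. Hence, the $\tilde\Omega(T^{2/3})$ lower bound of [14] for $M=1$ also applies to $S^\pi(T)$.

## 3 THE LIMITS OF HOLDING MORE ARMS

### 3.1 A Lower Bound on the Swap Regret

**Theorem 3.1.** *Let $M\le K/48$ and $\beta=\min\{\beta_1,\beta_2/K\}>0$. If $T\ge\max\{\beta K^2(\log_2K)^3,\,1/\beta\}$, then every algorithm $\pi$ satisfies*

$$S^\pi(T)\ge \frac{K\sqrt{\beta T}}{2304\,(\log_2K)^{3/2}}.$$

### 3.2 Lower Bound Analysis

Let $D=\lfloor\log_2K\rfloor-2$ and $N=2^D$, so that $K/8<N\le K/4$. Identify $2N-1$ arms with the nodes of a complete binary tree of depth $D$. Call the remaining arms, of which there are more than $K/2$, *outsiders*. Set

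$$B=\left\lceil \frac2K\sqrt{\frac{T}{\beta D^3}}\right\rceil,\qquad w=\left\lfloor\frac{T}{NB}\right\rfloor,\qquad \epsilon=\frac1{6B}.$$

The assumptions give $B\le\frac3K\sqrt{T/(\beta D^3)}$ and $NB\le T$. Therefore,

$$wN\ge \frac{T}{2B}\ge\frac K6\sqrt{\beta D^3T},\qquad \frac{8w}{\beta KB}\le\frac{64T}{\beta K^2B^2}\le16D^3. \tag{1}$$

We describe the adversary through the rewards $1-l_k(t)$.

---

**Algorithm 1: The Tree-With-Bursts adversary**

*Step 1:* Give each leaf, from left to right, a phase consisting of $B$ blocks of $w$ time-slots.

*Step 2:* Mark each internal node independently with probability $1/(2D)$. A phase is *live* unless its leaf lies in the right subtree of a marked node.

*Step 3:* Throughout a live phase, the node at depth $d$ on the path from the root to its leaf earns $\epsilon(1+d/D)$ per time-slot.

*Step 4:* Independently for each live phase, choose a uniform outsider and a uniform block. With probability $1/2$, that outsider earns $1$ per time-slot in that block. We call this a *burst*.

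All other rewards are zero, including those in leftover time-slots.

---

The tree pushes the player toward using a different arm in every phase. Each missed burst then counts against a different arm, so the misses add up.

Let $N_{\rm live}$ be the number of live phases. A union bound gives $\mathbb E N_{\rm live}\ge N/2$. For a node $v$, let $m(v)$ count the time-slots in which $v$ is active and earns a positive reward.

**Lemma 3.2.** *Every internal node $v$ satisfies $\epsilon\,\mathbb E\,m(v)\le7D^3\,\mathbb E R_v$.*

**Lemma 3.3.** *Let $Z$ be the total reward that the player collects from bursts, and let*

$$\Phi=\frac{2M}K\,\mathbb E N_{\rm live}+\frac4{\beta KB}\,\mathbb E\,\mathrm{Fee}.$$

*Then $\mathbb E Z\le\frac12w\Phi$, and summing over the leaves $x$,*

$$\epsilon\sum_x\mathbb E\,m(x)\le\sum_x\mathbb E R_x+\tfrac34w\Phi .$$

The proofs are in Appendices A and B.

*Proof of Theorem 3.1.* Replacing every arm by the root gives

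$$\mathrm{Swap}\ge\epsilon BwN_{\rm live}-2\epsilon\sum_vm(v)-Z.$$

Taking expectations and applying both lemmas,

$$\tfrac w6\,\mathbb E N_{\rm live}\le15D^3\,\mathbb E\,\mathrm{Swap}+2w\Phi .$$

Since $4M/K\le1/12$, the definition of $\Phi$ and (1) yield

$$\frac{wN}{24}\le\frac w{12}\,\mathbb E N_{\rm live}\le16D^3\,\mathbb E[\mathrm{Swap}+\mathrm{Fee}].$$

By (1), the last expectation is at least $K\sqrt{\beta T}/(2304D^{3/2})$. Some realization of the adversary attains at least this value. ∎

## 4 THE POWER-OF-2-ARMS FOR SWAP REGRET

### 4.1 Audit-and-Scout (AS)

We begin with a counter-example that explains why ROW [14] cannot be used. For $M=2$, ROW holds a fixed pair of arms in each sub-episode of length $\tau_2=\lfloor(\ln2)/\eta_2\rfloor$, where $\eta_2=\Theta(T^{-1/2})$. Within the pair, it runs exponential weights at rate $\eta_2$.

**Counter-example:** Let $K=3$ and $n=\lfloor(\tau_2-1)/3\rfloor$. In every complete sub-episode, arm 1 has loss 1 for the first $n$ time-slots, arm 2 for the next $n$, and arm 3 for the next $n$. All other losses are zero.

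**Proposition 4.1.** *Fix $\beta_1$. On this trace, ROW with $M=2$ has $\mathbb E\,\mathrm{Swap}\ge T/200$ for all sufficiently large $T$.*

The proof is in Appendix C. ROW moves away from each arm just as the loss passes to the next one, so the cyclic replacement $1\to2\to3\to1$ gains at a constant rate.

AS avoids this problem through three ideas. It divides time into $U=\lceil T/\tau\rceil$ episodes of length $\tau=2^H\ge2$, padding the last one with zero losses. It maintains a stochastic matrix $Q$, whose row $i$ weights the candidate replacements for arm $i$. Let $p$ be a stationary distribution of $Q$, and write $\langle x,y\rangle_p=\sum_ip_ix_iy_i$. For a time interval $J$, let

$$\Delta_{ij}(J)=\sum_{t\in J}\big(l_i(t)-l_j(t)\big).$$

**Idea 1: Audit the primary arm with a candidate replacement.** AS holds a primary arm $i$, which is always active, and a secondary arm $j$. In an *audit*, $j$ is drawn from $Q(i,\cdot)$. If $i\sim p$, then $\Delta_{ij}(J)$ has mean zero by stationarity. However, its second moment can be of order $\tau^2$, and we need a profit to offset it.

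**Idea 2: Scout at a random distance along $Q$.** Suppose that we tilt $p$ toward the arms that did well at an earlier time $s$. The mean audited difference at time $t$ then decreases by a multiple of $\langle l(s),(I-Q)l(t)\rangle_p$. This form is symmetric only when $Q$ is reversible. Otherwise, its sum over $s<t$ can be very negative, as happens for the directed cycle in the counter-example.

Instead, in a *scout*, AS compares $i$ with an arm drawn from $Q^n(i,\cdot)$. It uses the result to adjust the chance that the next primary arm is drawn from row $i$ of

$$\bar Q_n=\tfrac1n(I+Q+\dots+Q^{n-1}).$$

Since $\bar Q_n(I-Q)=(I-Q^n)/n$, the resulting form is $\frac1n\langle(I-Q^n)l(s),(I-Q^n)l(t)\rangle_p$. This is symmetric and positive semidefinite for every $Q$. The distance $n$ is drawn from $\mathcal N=\{1,2,4,\dots,\tau/2\}$, which has $H$ elements.

**Idea 3: Scout and react in adjacent intervals.** Scouting, reacting and auditing simultaneously could require four arms, so AS separates them in time. Number the time-slots of an episode $1,\dots,\tau$. Draw $\ell$ uniformly from $\mathcal N$, and then draw $a$ uniformly from $\{0,2\ell,\dots,\tau-2\ell\}$. The *cut points* are

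$$(a_0,a_1,a_2,a_3,a_4)=(0,\ a,\ a+\ell,\ a+2\ell,\ \tau). \tag{2}$$

They define four sub-episodes $J_v=(a_{v-1},a_v]$, of which $J_1$ and $J_4$ may be empty. AS reacts in $J_3$ to a scout made in $J_2$. It weights the scouted losses by the fixed function

$$F(s)=\frac14\sum_{v=0}^3\Pr\{a_v<s\}\in[0,1].$$

For a confidence level $\delta\in(0,1)$, the parameters are

$$\Lambda=\ln\frac{4KT}\delta,\qquad c=50\Lambda,\qquad \kappa=\frac1{256H^3\tau},\qquad \eta=\frac\kappa{5c}. \tag{3}$$

---

**Algorithm 2: Audit-and-Scout (AS)**

**Initialization:** $g_{ij}=K$ for all $i,j$.

**In each episode:**

*Step 1:* Set $Q_{ij}=1/g_{ij}$ and compute $p$. Draw the cut points (2).

*Step 2:* For $v=1,2,3,4$, do the following with fresh randomness.

- **Primary arm.** Draw $i_v\sim p$, unless $v=3$ and sub-episode 2 was a scout. In that case, compute
$$\theta=\frac1\ell\sum_{s\in J_2}F(s)\big(l_{i_2}(s)-l_{j_2}(s)\big)\in[-1,1].$$
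Draw $i_3\sim\bar Q_{n_2}(i_2,\cdot)$ with probability $(1-\theta)/2$, and $i_3\sim p$ otherwise.
- **Secondary arm.** Flip a fair coin. On heads, audit by drawing $j_v\sim Q(i_v,\cdot)$. On tails, scout by drawing $n_v$ uniformly from $\mathcal N$ and $j_v\sim Q^{n_v}(i_v,\cdot)$.
- Hold $\{i_v,j_v\}$ during $J_v$, with $i_v$ active.

*Step 3:* Let $x_v=\eta\Delta_{i_vj_v}(J_v)$. For all $i,j$, set
$$y_{ij}=\sum_{v\text{ audit}:\ (i_v,j_v)=(i,j)}\big(2x_v+9cx_v^2\big).$$
Set $\chi_{ij}=1$ if $\lceil\log_2g_{ij}\rceil$ exceeds its values in all earlier episodes (in particular, in the first episode). Otherwise, set $\chi_{ij}=0$.

*Step 4:* Let $\tilde g_{ij}=g_{ij}(1-y_{ij}-\chi_{ij}/4)$. Update $g_{ij}\leftarrow\tilde g_{ij}+\lambda_i$, where $\lambda_i>-\min_j\tilde g_{ij}$ is the unique solution of $\sum_j1/(\tilde g_{ij}+\lambda_i)=1$.

---

Since $\sum_v|x_v|\le\eta\tau\le1/(1280c)$, we have

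$$|2x_v+9cx_v^2|\le3|x_v|,\qquad \sum_{i,j}|y_{ij}|\le\tfrac14. \tag{4}$$

Thus $\tilde g_{ij}>0$, and Step 4 is well defined. We write $[u]$ to indicate a value in episode $u$.

### 4.2 Regret Analysis

**Theorem 4.2.** *Let $M\ge2$ and $\beta_1\le T$. Let $\tau$ be the largest power of two not exceeding $\max\{2,\tau_0\}$, where $\tau_0=\sqrt{(1+\beta_1)T}/(K\Lambda^{5/2})$. For every loss sequence, with probability at least $1-\delta$, AS satisfies*

$$\mathrm{Swap}+\mathrm{Fee}\le CK\sqrt{(1+\beta_1)T}\,\Lambda^{5/2},$$

*where $C$ is an absolute constant. With $\delta=1/T$,*

$$S^{\rm AS}(T)=O\Big(K\sqrt{(1+\beta_1)T}\,\ln^{5/2}(KT)\Big).$$

Together with Theorem 3.1, this gives

$$\inf_\pi S^\pi(T)=\tilde\Theta\big(K\sqrt{\beta_1T}\big)$$

whenever $2\le M\le K/48$, $1\le\beta_1\le\beta_2/K$ and $T\ge\beta_1K^2(\log_2K)^3$. In this range, the second arm changes the exponent of $T$, while further arms can save only logarithmic factors.

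The proof has three parts. We first bound the second moment of an audit by the quadratic form from Idea 2. We then show that scouting pays for this moment inside each episode. Finally, we relate the audits to the swap regret.

#### 4.2.1 Relating audits to scouts

For $x,y\in\mathbb R^K$, define

$$V(x)=\sum_{i,j}p_iQ_{ij}(x_i-x_j)^2,\qquad \langle x,y\rangle_*=\sum_{n\in\mathcal N}\frac1n\big\langle(I-Q^n)x,(I-Q^n)y\big\rangle_p ,$$

and write $\|x\|_*^2=\langle x,x\rangle_*$.

**Lemma 4.3.** *For every stochastic matrix $Q$ with stationary distribution $p$, and every $x\in[0,\tau]^K$,*

$$V(x)\le2H\|x\|_*^2+2\tau .$$

The lemma requires neither reversibility nor a bound on the mixing time. Its proof, in Appendix D, runs the doubling argument of Peligrad and Utev [12] in the reverse direction.

#### 4.2.2 Inside each episode

**Lemma 4.4.** *Fix any stochastic matrix $Q$ with stationary distribution $p$, and any losses for one episode. Draw the cut points by (2) and the arms by Step 2. Then*

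$$\mathbb E\sum_{v=1}^4\sum_{j=1}^KQ_{i_vj}\Big(\Delta_{i_vj}(J_v)+\kappa\,\Delta_{i_vj}(J_v)^2\Big)\le1 .$$

The quadratic term alone can be of order $\tau/H^3$. The lemma says that the linear term cancels it up to a constant. The proof is in Appendix E.

#### 4.2.3 Across episodes

Let $Y[u]=\sum_{i,j}\big(y_{ij}[u]+y_{ij}[u]^2\big)$.

**Lemma 4.5.** *With probability at least $1-2\delta/3$,*

$$\eta\,\mathrm{Swap}\le6K^2\Lambda+\sum_{u=1}^UY[u].$$

Here, the term $9cx_v^2$ and the bonus $\chi_{ij}$ cover the time-slots in which $i$ was active but $j$ was not observed. The proof is in Appendix F.

#### 4.2.4 The final regret

*Proof of Theorem 4.2.* Fix an episode and condition on all earlier ones. By (4) and the Cauchy–Schwarz inequality,

$$|Y|\le1,\qquad \sum_{i,j}y_{ij}^2\le36\sum_{v\text{ audit}}x_v^2,\qquad Y^2\le\Big(\tfrac{15}4\sum_{v\text{ audit}}|x_v|\Big)^2\le57\sum_{v\text{ audit}}x_v^2 .$$

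Since $\Lambda>2$, we have $c>93$. Hence,

$$e^Y\le1+Y+Y^2\le1+\sum_{v\text{ audit}}\big(2x_v+10cx_v^2\big).$$

Given all draws up to and including $i_v$, sub-episode $v$ audits arm $j$ with probability $Q_{i_vj}/2$. As $5c\eta=\kappa$, Lemma 4.4 gives $\mathbb Ee^Y\le1+\eta$.

It follows that $\mathbb E\exp(\sum_uY[u])\le e^{\eta U}$. By Markov's inequality, $\sum_uY[u]\le\eta U+\Lambda$ with probability at least $1-\delta/3$. AS loads at most eight arms per episode and buys no full feedback. By Lemma 4.5 and (3), with probability at least $1-\delta$,

$$\mathrm{Swap}+\mathrm{Fee}\le\frac{7K^2\Lambda}\eta+(1+8\beta_1)U=448000\,K^2\Lambda^2H^3\tau+(1+8\beta_1)\left\lceil\frac T\tau\right\rceil. \tag{5}$$

If $\tau_0\ge2$, then $\tau_0/2<\tau\le\tau_0\le T$ and $H\le2\Lambda$, so (5) gives the claim. If $\tau_0<2$, then, since at most two arms are loaded per time-slot,

$$\mathrm{Swap}+\mathrm{Fee}\le2(1+\beta_1)T\le4K\Lambda^{5/2}\sqrt{(1+\beta_1)T}.$$

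The bounds on $\mathrm{Fee}$ hold surely, and $\mathrm{Swap}\le T$. Thus, for $\delta=1/T$, the failure event adds at most 1 to the expectation. ∎

**Remark 1.** AS changes its active arm at most four times per episode. Theorem 4.2 therefore remains true if changing the active arm within the held set also costs $\beta_1$.

## 5 THE CASE OF FREE FULL FEEDBACK

Lemma 4.4 is also useful when all losses are observed. Because $\mathrm{Swap}$ depends on the arms actually played, keeping a random arm for a long interval creates variance even when nothing has to be estimated. Scouting pays for this variance, and the scouted arm need not be held.

**Theorem 5.1.** *Let $M=1$, $\beta_2=0$ and $\beta_1\le T$. There is an algorithm $\pi$ with*

$$S^\pi(T)=O\Big(\sqrt{(1+\beta_1)KT\ln K}\,\ln^{3/2}T\Big).$$

The proof is in Appendix G. For constant $\beta_1$ and large $T$, this matches the $\tilde\Omega(\sqrt{KT})$ lower bound against oblivious adversaries without switching costs [6]. Comparing with Theorem 3.1, two arms are as good as free full feedback in the exponent of $T$, but are worse by a factor of $\tilde\Theta(\sqrt K)$.

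## 6 CONCLUSION

The power-of-2-arms extends to swap regret, but it needs a different mechanism. Moving toward the better held arm can create linear swap regret. Scouting along the chain of candidate replacements attains the optimal rate $\tilde\Theta(K\sqrt{\beta_1T})$ in the range stated after Theorem 4.2.

Some questions remain. Our bounds differ by logarithmic factors, and we have not optimized the constants. We also do not determine the optimal rate when $\beta_1\ll1$, when $0<\beta_2\ll K\beta_1$, or when $M$ is close to $K$.

## A PROOF OF LEMMA 3.2

Write $m(v)=m_L+m_R$, according to whether the phase lies below the left or the right child of $v$. In all other time-slots where $v$ is active, $v$ and both of its children earn zero.

If $v$ is marked, then $m_R=0$, and replacing $v$ by its left child gains $\epsilon m_L/D$. The mark of $v$ affects no reward until all phases below the left child have ended. It is therefore independent of $m_L$. Since $R_v\ge0$,

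$$\mathbb E R_v\ge\frac1{2D}\cdot\frac\epsilon D\,\mathbb E\,m_L .$$

Replacing $v$ by its right child always gives $R_v\ge\epsilon m_R/D-2\epsilon m_L$. Thus,

$$\epsilon\,\mathbb E\,m_L\le2D^2\,\mathbb E R_v,\qquad \epsilon\,\mathbb E\,m_R\le(D+4D^3)\,\mathbb E R_v .$$

Adding the two inequalities proves the lemma. ∎

## B PROOF OF LEMMA 3.3

Fix a leaf $x$. Condition on the player's random seed, on all marks, and on the adversary's draws for earlier phases. Suppose that the phase of $x$ is live; otherwise it contributes nothing to $m(x)$ or $Z$.

Consider the run of this phase with no burst. Suppose that this run uses $x$ in $m^0$ time-slots, loads $s^0$ arms, and buys full feedback $f^0$ times. Call an outsider–block pair *seen* if this run holds that outsider, or buys full feedback, at some time in that block. The fraction $\phi_x$ of seen pairs satisfies

$$\phi_x\le\frac{MB+s^0+Kf^0}{KB/2}.$$

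There is no burst with probability $1/2$, so the conditional expected fee in this phase is at least $\beta(s^0+Kf^0)/2$. Summing over live phases gives

$$\mathbb E\sum_{x\text{ live}}\phi_x\le\Phi. \tag{6}$$

A burst at an unseen pair changes none of the player's observations, and hence none of her actions in the phase. In particular, she collects nothing from it. Her conditional expected burst reward is thus at most $\phi_xw/2$, and (6) gives the bound on $\mathbb EZ$.

Let $X$ count the time-slots of the burst in which $x$ is active, with $X=0$ if there is no burst. The same observation gives, conditionally,

$$\mathbb EX\ge\frac12\Big(\frac{m^0}B-\phi_xw\Big),\qquad \mathbb E\,m(x)\le m^0+\frac12\phi_xBw .$$

Since $1/(2B)=3\epsilon$, these imply $\mathbb EX\ge3\epsilon\,\mathbb E\,m(x)-\frac34\phi_xw$.

Finally, replace $x$ by the outsider chosen for its phase. Rewards are nonnegative, and $x$ earns only in its own phase, so $R_x\ge X-2\epsilon m(x)$. Hence $\mathbb ER_x\ge\epsilon\,\mathbb E\,m(x)-\frac34\phi_xw$. Removing the conditioning, summing over $x$ and applying (6) completes the proof. ∎

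## C PROOF OF PROPOSITION 4.1

In each sub-episode, all arms have the same total loss, and the last time-slot has zero loss. Hence, all loss differences used by ROW across episodes vanish. Every sub-episode therefore starts with equal weights on a uniformly distributed pair.

Let $f(z)=\frac12\tanh(\eta_2z/2)$. If the losses accumulated so far in the sub-episode are $(L_1,L_2,L_3)$, then arm $i$ is active with probability

$$q_i=\frac13+\frac13\sum_{j\ne i}f(L_j-L_i).$$

While arm $k$ has loss 1, the replacement $1\to2\to3\to1$ gains $q_k-q_{k-1}$ in expectation, with indices modulo 3. For $s=0,\dots,n-1$, the values are as follows.

| Arm $k$ with loss 1 | $(L_1,L_2,L_3)$ | $3(q_k-q_{k-1})$ |
|---|---|---|
| 1 | $(s,0,0)$ | $-3f(s)$ |
| 2 | $(n,s,0)$ | $2f(n-s)-f(s)+f(n)$ |
| 3 | $(n,n,s)$ | $3f(n-s)$ |

Since $\sum_sf(n-s)\ge\sum_sf(s)\ge0$, the expected gain per complete sub-episode is at least $nf(n)/3$. As $T\to\infty$, there are $(1+o(1))T/(3n)$ such sub-episodes, and $\eta_2n\to(\ln2)/3$. Thus,

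$$\mathbb E\,\mathrm{Swap}\ge\Big(\frac1{18}\tanh\frac{\ln2}6-o(1)\Big)T .$$

The constant exceeds $0.006$. ∎

## D PROOF OF LEMMA 4.3

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $Q$ and $X_0\sim p$. Define

$$d_n^2=\frac1n\,\mathbb E(x_{X_0}-x_{X_n})^2,\qquad e_n^2=\frac1n\,\|(I-Q^n)x\|_p^2,$$

with $d_n,e_n\ge0$. Split $x_{X_0}-x_{X_{2n}}$ at time $n$. By stationarity and the Markov property,

$$2n\,d_{2n}^2=2n\,d_n^2+2\,\mathbb E\Big[(x_{X_0}-x_{X_n})\,\big((I-Q^n)x\big)_{X_n}\Big].$$

The Cauchy–Schwarz inequality gives $d_{2n}^2\ge d_n^2-d_ne_n$. If $d_n\ge e_n$, the right-hand side is at least $(d_n-e_n)^2$. So in every case $d_n\le d_{2n}+e_n$, and summing over $n\in\mathcal N$ gives

$$d_1\le d_\tau+\sum_{n\in\mathcal N}e_n .$$

Now $d_1^2=V(x)$, $d_\tau^2\le\tau$, and $(\sum_ne_n)^2\le H\|x\|_*^2$. Squaring proves the lemma. ∎

## E PROOF OF LEMMA 4.4

Let $L(a)=\sum_{t=a+1}^\tau l(t)$, and define

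$$W=\frac14\sum_{v=0}^3\mathbb E\|L(a_v)\|_*^2 .$$

Expanding the squares and using the definition of $F$,

$$W=\sum_sF(s)\|l(s)\|_*^2+2\sum_{s<t}F(s)\langle l(s),l(t)\rangle_* .$$

Every entry of $(I-Q^n)l(s)$ lies in $[-1,1]$, so $\|l(s)\|_*^2\le\sum_{n\in\mathcal N}1/n\le2$. Hence,

$$2\sum_{s<t}F(s)\langle l(s),l(t)\rangle_*\ge W-2\tau. \tag{7}$$

**Step 1: The linear term.** We have $\sum_jQ_{ij}\Delta_{ij}(J)=\sum_{t\in J}((I-Q)l(t))_i$, which has mean zero when $i$ is freshly drawn from $p$. So only sub-episode 3 contributes, and only after a scout in sub-episode 2.

Condition on the cut points, on such a scout, and on $n_2=n$, $i_2$ and $j_2$. For $t\in J_3$,

$$\mathbb E\big((I-Q)l(t)\big)_{i_3}=\frac{1-\theta}{2n}\big((I-Q^n)l(t)\big)_{i_2}.$$

Averaging over $j_2$ replaces $\theta$ by $\frac1\ell\sum_{s\in J_2}F(s)((I-Q^n)l(s))_{i_2}$. Averaging over $i_2\sim p$ then removes the term that does not involve $\theta$. A scout at any given distance $n$ has probability $1/(2H)$. Therefore, given the cut points, the linear term has mean

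$$-\frac1{4H\ell}\sum_{s\in J_2}\sum_{t\in J_3}F(s)\langle l(s),l(t)\rangle_* .$$

For each $s<t$, exactly one choice of $(\ell,a)$ puts $s\in J_2$ and $t\in J_3$, namely the one for which $J_2\cup J_3$ is the smallest dyadic interval containing both. This choice has probability $2\ell/(H\tau)$. By (7), the mean of the linear term is thus

$$-\frac1{2H^2\tau}\sum_{s<t}F(s)\langle l(s),l(t)\rangle_*\le-\frac W{4H^2\tau}+\frac1{2H^2}. \tag{8}$$

**Step 2: The quadratic term.** Given the cut points, $i_1,i_2,i_4$ have law $p$. Since $p\bar Q_n=p$, the law of $i_3$ is at most $2p$ entrywise. Also, $\sqrt V$ is a seminorm and $L(a_4)=0$. Hence,

$$\mathbb E\sum_{v=1}^4\sum_jQ_{i_vj}\Delta_{i_vj}(J_v)^2\le2\,\mathbb E\sum_{v=1}^4V\big(L(a_{v-1})-L(a_v)\big)\le8\,\mathbb E\sum_{v=0}^3V(L(a_v)).$$

By Lemma 4.3, this is at most $64(HW+\tau)$. After multiplication by $\kappa$, it is at most

$$\frac W{4H^2\tau}+\frac1{4H^3}.$$

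Adding (8) cancels $W$ and leaves at most $3/4$. ∎

## F PROOF OF LEMMA 4.5

**Step 1: The size of $g_{ij}$.** After each update, some entry of each row is at most $K$. Since $\tilde g_{ij}>0$, this implies $\lambda_i\le K$, and so

$$g_{ij}[u+1]\le g_{ij}[u]+K+g_{ij}[u]\,|y_{ij}[u]| .$$

Given the earlier episodes and the cut points, a sub-episode audits the pair $(i,j)$ with probability at most $1/(2g_{ij}[u])$. By (4), the last term therefore has mean at most $3\eta\tau/2\le1$. Thus,

$$\mathbb E\max_{u\le U+1}g_{ij}[u]\le K+U(K+1)\le3KT .$$

By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$1<g_{ij}[u]\le e^{3\Lambda}\quad\text{for all } i,j\text{ and }u\le U+1. \tag{9}$$

On this event, $\lceil\log_2g_{ij}[u]\rceil$ is an integer in $[1,5\Lambda]$, so $\sum_u\chi_{ij}[u]\le5\Lambda$.

**Step 2: Concentration of the audits.** Fix $i,j$ and $G=2^r$, where $r$ is an integer in $[1,5\Lambda]$. For each sub-episode $v$ of each episode, write $g$ for the current $g_{ij}$ and $x=\eta\Delta_{ij}(J_v)$. Define

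$$\xi=\mathbf 1_{\{i_v=i,\ g\le G\}}\Big(x-\mathbf 1_{\{v\text{ audit},\ j_v=j\}}\,g\,(2x+9cx^2)\Big).$$

Condition on all draws up to and including $i_v$, and suppose that the first indicator equals 1. Let $\alpha=c/G$ and $z=\alpha g(2x+9cx^2)$. Then $\alpha g\le c$ and $|z|\le3\alpha g|x|\le1$. Using $e^{-z}\le1-z+z^2$,

$$\mathbb Ee^{\alpha\xi}=e^{\alpha x}\Big(1+\frac{e^{-z}-1}{2g}\Big)\le\exp\Big(\alpha x+\frac{z^2-z}{2g}\Big)\le\exp\Big(\frac92\alpha x^2(\alpha g-c)\Big)\le1 .$$

If the first indicator is zero, then $e^{\alpha\xi}=1$. Summing $\xi$ over all sub-episodes, Markov's inequality therefore gives

$$\Pr\Big\{\sum\xi>G/8\Big\}\le e^{-c/8}.$$

Since $5\Lambda K^2e^{-c/8}\le\delta/3$, with probability at least $1-\delta/3$ none of these events occurs for any $(i,j,G)$. From now on, assume that none occurs and that (9) holds.

For given $i,j$, take $G=2^r$ with $r=\max_{u\le U}\lceil\log_2g_{ij}[u]\rceil$. Then $g_{ij}[u]\le G$ in every episode, and so

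$$\eta R_{ij}\le\sum_ug_{ij}[u]\,y_{ij}[u]+G/8 .$$

In the first episode that attains $r$, we have $\chi_{ij}=1$ and $g_{ij}>G/2$. Hence $G/8\le\sum_ug_{ij}[u]\chi_{ij}[u]/4$, and

$$\eta R_{ij}\le\sum_u\big(g_{ij}[u]-\tilde g_{ij}[u]\big)=K-g_{ij}[U+1]+\sum_u\lambda_i[u]\le K+\sum_u\lambda_i[u]. \tag{10}$$

**Step 3: The normalizers.** Using $\sum_j1/g_{ij}[u+1]=1$ and $1-z\le-\ln z$,

$$\lambda_i[u]=\sum_j\Big(1-\frac{\tilde g_{ij}[u]}{g_{ij}[u+1]}\Big)\le\sum_j\ln\frac{g_{ij}[u+1]}{g_{ij}[u]}-\sum_j\ln\Big(1-y_{ij}[u]-\frac{\chi_{ij}[u]}4\Big).$$

For $|y|\le1/4$, we have $1-y-\frac14\ge\frac23(1-y)$. Thus, for $\chi\in\{0,1\}$,

$$-\ln(1-y-\chi/4)\le y+y^2+\chi/2 .$$

Summing over $u$ and applying Step 1,

$$\sum_u\lambda_i[u]\le3K\Lambda+\tfrac52K\Lambda+\sum_{u,j}\big(y_{ij}[u]+y_{ij}[u]^2\big).$$

Substitute this into (10), maximize over $j$, and sum over $i$. Since $\Lambda>2$, we have $1+\frac{11}2\Lambda\le6\Lambda$, and the lemma follows. ∎

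## G PROOF OF THEOREM 5.1

Set $\eta=\kappa/4$. At the start of each episode, let $Q_{ij}$ be proportional to $\exp(\eta R_{ij})$ within each row, where $R_{ij}$ is computed from the preceding episodes. Draw the cut points and arms as in AS, but hold only the primary arm. Full feedback supplies all required losses.

The potential

$$\Psi=\frac1\eta\sum_i\ln\sum_je^{\eta R_{ij}}$$

starts at $K\ln K/\eta$, and its final value is at least $\mathrm{Swap}$. In one episode, $R_{ij}$ increases by $r_{ij}=\sum_{v:i_v=i}\Delta_{ij}(J_v)$, where $\eta|r_{ij}|\le1$. The increase of $\Psi$ is therefore at most

$$\sum_{i,j}Q_{ij}\big(r_{ij}+\eta r_{ij}^2\big)\le\sum_{v=1}^4\sum_jQ_{i_vj}\Big(\Delta_{i_vj}(J_v)+4\eta\,\Delta_{i_vj}(J_v)^2\Big).$$

By Lemma 4.4, its conditional mean is at most 1. At most four arms are loaded per episode, so

$$S^\pi(T)\le1024H^3\tau K\ln K+(1+4\beta_1)\lceil T/\tau\rceil .$$

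Let $\tau_0=\sqrt{(1+\beta_1)T/(K\ln K\,\ln^3T)}$, and take $\tau$ to be the largest power of two not exceeding $\max\{2,\tau_0\}$. If $\tau_0\ge2$, then $H=O(\ln T)$ and the last display proves the claim. Otherwise, the trivial bound $S^\pi(T)\le(1+\beta_1)T$ proves it. ∎
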